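# The Exact Range of Bias Learning Curves in Kernel Ridge and Ridgeless Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the fastest and the slowest possible decay of the bias of kernel ridge regression with eigenvalues $\lambda_k\asymp k^{-1-a}$ and generic, possibly dependent, features. The result covers every source coefficient $s>0$ and every ridge $\lambda\asymp n^{-b}$, including $\lambda=0$. Put $\tilde s=\min\{s,2\}$. For interpolation, and up to logarithmic factors, we show: 1) if $a\le1$, the bias has order $n^{-(1+a)\tilde s}$ for every such kernel and every fixed target; 2) if $a>1$, it lies between $n^{-2a\tilde s}$ and $n^{-(1+a)\tilde s+(a-1)(1-s)_+}$; 3) both ends of this range are attained. This completes the phase diagram of Cheng, Lucchi, Kratsios and Belius, whose bound for $s<1$ gives no decay once $a\ge1/2$.

## 1 Introduction

The bias of kernel ridge regression (KRR) is its test error on noiseless labels. For Gaussian features, its **learning curve** is determined by the eigenvalues and the target coefficients, even without a ridge [4]. The eigenfunctions of an actual kernel are strongly dependent, and much less is known about them when the ridge is weak.

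**Targets outside the RKHS.** Cheng, Lucchi, Kratsios and Belius [3] study generic features with $\lambda_k\asymp k^{-1-a}$ and target coefficients $|\theta_k^*|\asymp k^{-r}$. Their main theorem gives the Gaussian rate as an upper bound on the ridgeless bias when $s=\frac{2r+a}{1+a}\ge1$. For $s<1$ the target lies outside the reproducing kernel Hilbert space (RKHS). Their best bound there is $\tilde O(n^{-2(r-a)_+})$, against the Gaussian rate $n^{-(2r+a)}$. They ask for better bounds or matching lower bounds.

> *Q1: How slowly can the bias decay under a weak ridge?*

**Lower bounds for a fixed target.** The weak-ridge lower bounds for dependent features in [3, 6] take a supremum over targets after the sample is drawn. They do not describe the learning curve of one target.

> *Q2: How quickly can the bias of a fixed target decay?*

**The role of the eigenfunctions.** We say that the Gaussian Equivalence Property (GEP) holds for the bias if its exponent is the same as for Gaussian features.

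> *Q3: For which eigen-decays and ridges do all generic features have this property?*

**Contributions.**

1. **Sharp upper bound.** We find the optimal exponent for all $a,b,s$. Under a weak ridge it improves on [2, 3] throughout the region $s<1$ (Theorem 1).
2. **Sharp lower bound.** We prove a lower bound for every kernel and every fixed target, including the saturated range $s>2$ (Theorem 1).
3. **Matching examples.** Both exponents are attained (Theorem 2). The GEP for the bias therefore holds for all generic features exactly when $a\le1$ or the ridge is strong.

## 2 Setting

### 2.1 Notations

Let $(\mathcal X,\mu)$ be a probability space, $(\psi_k)_{k\ge1}$ an orthonormal system in $L^2(\mu)$, and $\lambda_1\ge\lambda_2\ge\dots>0$. Put
$$\phi(x)=(\sqrt{\lambda_k}\,\psi_k(x))_{k\ge1},\qquad K(x,x')=\langle\phi(x),\phi(x')\rangle,\qquad \Sigma=\operatorname{diag}(\lambda_k).$$
The points $x_1,\dots,x_n$ are i.i.d. from $\mu$, and $X$ has rows $\phi(x_i)^\top$. The subscripts $\le T$ and $>T$ select feature coordinates. For a function $g$ we write $\mathbf g=(g(x_i))_{i\le n}$. We use $\|\cdot\|$ for the $L^2(\mu)$ norm and $|\cdot|$ for the Euclidean norm, and $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$.

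For a ridge $\lambda\ge0$ set
$$\tau=n\lambda,\qquad A_T=X_{>T}X_{>T}^\top+\tau I_n .$$
Under our assumptions $A_T$ is almost surely invertible (Lemma A.3). The target is $f^*=\sum_k\sqrt{\lambda_k}\,\theta^*_k\psi_k\in L^2(\mu)$. The noiseless fit and its bias are
$$w=A_0^{-1}\mathbf f^*,\qquad \hat\theta=X^\top w,\qquad \hat f=\langle\hat\theta,\phi\rangle,\qquad \mathcal B=\|\hat f-f^*\|^2=\|\hat\theta-\theta^*\|_\Sigma^2 .$$

The symbols $O_{\mathbb P},\Omega_{\mathbb P},\Theta_{\mathbb P}$ mean that, for every $\delta>0$, the bound holds with a constant depending on $\delta$ and probability at least $1-\delta$ for all large $n$. A tilde allows powers of $\log n$. Constants $c,C$ depend only on the assumptions.

### 2.2 Assumptions and settings

**Assumption (PE), polynomial eigen-decay.** $\lambda_k\asymp k^{-1-a}$, $|\theta^*_k|\asymp k^{-r}$ and $\lambda\asymp n^{-b}$, where $a>0$, $r>-a/2$ and $b\in(0,\infty]$. The value $b=\infty$ means $\lambda=0$.

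We write $\alpha=1+a$, $s=(2r+a)/\alpha$ and $\tilde s=\min\{s,2\}$. The ridge is *strong* if $b\le\alpha$ and *weak* otherwise. Our range of $r$ includes all $s>0$, whereas [3] assumes $r>0$.

**Assumption (GF), generic features.** There are $c_0\in(0,1]$ and $C_0$ such that, for almost every $x$ and all $k\ge1$,
$$\sum_{l\le k}\psi_l(x)^2\le C_0k,\qquad |\phi_{>k}(x)|^2\ge c_0k^{-a}.$$

Under (PE) this is the assumption of [2, 3]. The other upper bounds listed there follow from the first inequality by summing over dyadic blocks.

## 3 Main result

### 3.1 Overview

Table 1 gives the result for interpolation. An entry $e$ stands for the rate $n^{-e}$, up to logarithms.

| Regime | Upper bound in [3] ($r>0$) | Slowest possible | Fastest possible |
|---|---|---|---|
| $a\le1,\ s<1$ | $2(r-a)_+$ | $(1+a)s$ | $(1+a)s$ |
| $a\le1,\ s\ge1$ | $(1+a)\tilde s$ | $(1+a)\tilde s$ | $(1+a)\tilde s$ |
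| $a>1,\ s<1$ | $0$ | $2as-(a-1)$ | $2as$ |
| $a>1,\ s\ge1$ | $(1+a)\tilde s$ | $(1+a)\tilde s$ | $2a\tilde s$ |

*Table 1: Exponents of the ridgeless bias under (PE) and (GF).*

For a general ridge, define
$$\bar b=\min\{b,\alpha\},\qquad \omega=(a-1)_+\min\Big\{1,\frac{(b-\alpha)_+}{a}\Big\},$$
and two effective ridges
$$\kappa=\lambda+\Big(\frac{\log n}{n}\Big)^{\alpha},\qquad \nu=\begin{cases}n^{-2}/\log n,&a=1\text{ and }b>2,\\ n^{-\bar b-\omega},&\text{otherwise.}\end{cases}$$
Note that $\nu=O(\kappa)$.

### 3.2 Detailed discussion

**Theorem 1 (Two-sided bound).** *Under (PE) and (GF),*
$$\mathcal B=\tilde O_{\mathbb P}\big(n^{-\bar b\tilde s+\omega(1-s)_+}\big)\qquad\text{and}\qquad \mathcal B=\Omega_{\mathbb P}(\nu^{\tilde s}).$$
*Moreover, with no decay assumption on $\theta^*$,*
$$\mathcal B=O_{\mathbb P}\Big(\sum_k\lambda_k(\theta_k^*)^2\,\frac{\kappa^2}{(\lambda_k+\kappa)(\lambda_k+\nu)}\Big).\tag{1}$$

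If $\omega=0$, the two bounds give $\mathcal B=\tilde\Theta_{\mathbb P}(n^{-\bar b\tilde s})$. If $\omega>0$, neither exponent can be improved.

**Theorem 2 (Both ends are attained).** *Let $a>1$, $b\in(\alpha,\infty]$ and $s>0$. Each of the following holds for a kernel and a target that satisfy (PE) and (GF) and do not depend on $n$.*

1. *For a kernel $K^+$, $\ \mathcal B=\tilde\Theta_{\mathbb P}(n^{-(\alpha+\omega)\tilde s})$.*
2. *If $s<1$, then for a kernel $K^-$, $\ \mathcal B=\tilde\Theta_{\mathbb P}(n^{-\alpha s+\omega(1-s)})$.*
3. *For independent random signs $\psi_k$, $\ \mathcal B=\tilde\Theta_{\mathbb P}(n^{-\alpha\tilde s})$. This is the upper end when $s\ge1$.*

*The first two examples have the same input distribution, eigenvalues and target coefficients, and $\frac13K^+\preceq K^-\preceq3K^+$.*

Part 3 is the familiar rate for independent features [3, 11], included to complete the diagram.

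**Improved upper bound (Q1).** Take $\lambda=0$ and $s<1$. **The worst-case exponent is $2r+a$ for $a\le1$, and $2as-(a-1)$ for $a>1$.** For example, $a=1/2$ and $r=1/4$ give $\tilde\Theta_{\mathbb P}(n^{-1})$, where the earlier bound is $\tilde O(1)$. Since
$$2as-(a-1)=\frac{4ar+a^2+1}{1+a},$$
the bias decays polynomially in the whole range $r>0$ of [3]. For $s<(a-1)/(2a)$ it can diverge.

**Lower bound (Q2).** **Without a ridge, the best-case exponent is $\tilde s\max\{1+a,2a\}$.** The rate $\Theta(n^{-(2r+a)})$ stated in [3] for $1\le s\le2$ therefore holds for each fixed target, up to logarithms, when $a\le1$. For $a>1$ it can fail for a fixed target, and even the saturation rate $n^{-2(1+a)}$ can be beaten.

**Gaussian equivalence (Q3).** **For each $s>0$, the GEP for the bias holds for all generic features if and only if $a\le1$ or $b\le1+a$.**

## 4 Proof sketch

The bounds in [2, 3] pay powers of the condition number of $A_T$. We instead estimate the quadratic form
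$$N_T(g)=\mathbf g^\top A_T^{-1}\mathbf g$$
for one fixed function $g$ at a time. When $\lambda=0$, this is the least squared norm needed to interpolate $g$ with the features of index above $T$. Put $k_\nu=\nu^{-1/\alpha}$.

**Theorem 3 (Master inequality).** *Assume (GF) and the conditions on $\lambda_k$ and $\lambda$ in (PE). For each $\delta\in(0,1)$ there is $C_\delta$ such that, for all large $n$, all integers $0\le T\le n^2$ and each $g\in L^2(\mu)$, with probability at least $1-\delta$,*
$$N_T(g)\le C_\delta\,k_\nu\max\{k_\nu,T\}^a\,\|g\|^2 .$$
*In particular, $N_0(g)\le C_\delta\|g\|^2/\nu$.*

The function $g$ need not be bounded or lie in the span of the features. The argument has four steps.

1. A leave-one-out inequality bounds $\mathbb EN_T(g)$ by inverse posterior variances at twice the sample size. Posterior variances are in turn controlled by $N_t$ at larger $t$. Solving this recursion proves Theorem 3 (Appendix A).
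2. Applying Theorem 3 to the tail of the target gives the upper bound (Appendix B).
3. Applying it also to a test function gives the lower bound (Appendix C).
4. Kernels on a binary tree attain both bounds (Appendix D).

The examples explain the threshold $a=1$. At resolution $1/t$ there are about $n^2/t$ close pairs of sample points, and separating a pair costs squared norm $t^a$. The total cost $n^2t^{a-1}$ grows with $t$ exactly when $a>1$.

## 5 Related work

1. Barzilai and Shamir [2] introduced (GF) and proved the bound that [3] uses for $s<1$. Lemma A.3 is their estimate. The split into head and tail features follows Tsigler and Bartlett [11].
2. Li, Zhang and Lin [6] determine the bias for $b<\alpha$ and give the weak-ridge upper exponent for $s>1$. We claim no new exponent in these cases. They leave the weak-ridge, misspecified case open. Appendix B uses their idea of comparing with a larger ridge.
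3. Long, Peng and Wu [7] obtain $\tilde O(n^{-\alpha\tilde s})$, including $s<1$, for an *optimally tuned* ridge. They also prove saturation for dot-product and periodic kernels. Our results show that every weak ridge attains this rate when $a\le1$, and that interpolation can miss it when $a>1$ and $s<1$.
4. For Sobolev kernels, Narcowich, Ward and Wendland [9] treat rough targets using the mesh ratio of the points, and Wenzel [13] proves inverse and saturation theorems for well-distributed points. An i.i.d. sample has unbounded mesh ratio, and (GF) assumes no geometry.
5. The leave-one-out identities we use are classical [5], and exchangeability is applied to ridge regression in [8]. Lemma B.1 is standard; see [1]. Differencing close pairs, as in Appendix D, is the idea behind Yatchew's estimator for partially linear models [14].

## 6 Conclusion

Under generic features and polynomial eigen-decay, the spectrum and the target coefficients determine the exponent of the bias if $a\le1$ or the ridge is strong. Otherwise they determine an interval, and both endpoints occur.

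**Future potential work.** We have not optimized the logarithmic factors, and we do not treat the variance. Our extremal kernels are built for the purpose. It would be useful to locate standard kernels with $a>1$ within the interval.

---

# Appendix

## A Master inequality

### A.1 More notations

In Lemma A.1 and Proposition A.2, $\tau>0$ is a free parameter, held fixed as the sample size $m$ varies. Write $N_{m,T}$ for $N_T$ computed from $x_1,\dots,x_m$, and put
$$\Phi(m,T)=\sup_{\|g\|\le1}\mathbb EN_{m,T}(g)\le m/\tau .$$
This is nondecreasing in $T$. With $X$ built from the same $m$ points, define
$$d_{m,T}(x)=\tau+\min_{v\in\mathbb R^m}\big\{|\phi_{>T}(x)-X_{>T}^\top v|^2+\tau|v|^2\big\}.$$
This is at least $\tau$ and is nonincreasing in both $m$ and $T$. Solving the minimization gives
$$d_{m,T}(x)=\tau+|\phi_{>T}(x)|^2-N_{m,T}(g_{x,T}),\qquad g_{x,T}=\langle\phi_{>T}(x),\phi_{>T}(\cdot)\rangle.\tag{2}$$
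Thus $d_{m,T}(x)$ is the Schur complement that arises when $x$ is appended to the sample.

### A.2 Statements and proofs

**Lemma A.1 (Doubling the sample).** *For $g\in L^2(\mu)$ and $x\sim\mu$ independent of the sample,*
$$\mathbb EN_{m,T}(g)\le4m\,\mathbb E\frac{g(x)^2}{d_{2m,T}(x)} .$$

*Proof.* Let $F_j=\mathbb EN_{j,T}(g)$, and let $M$ be the expectation on the right. We may assume $F_m>0$.

For a sample of size $j\in(m,2m]$, put $v=A_T^{-1}\mathbf g$. Then $N_{j,T}(g)=\sum_{i\le j}g(x_i)v_i$, so exchangeability gives $F_j=j\,\mathbb E[g(x_j)v_j]$. Block inversion gives
$$N_{j,T}(g)-N_{j-1,T}(g)=d_{j-1,T}(x_j)\,v_j^2 .$$
By Cauchy–Schwarz and the monotonicity of $d$,
$$F_j^2\le j^2\,\mathbb E\frac{g(x_j)^2}{d_{j-1,T}(x_j)}\,(F_j-F_{j-1})\le4m^2M\,(F_j-F_{j-1}).$$
Since $F_j\ge F_{j-1}>0$, it follows that
$$\frac1{F_{j-1}}-\frac1{F_j}\ge\frac{F_j-F_{j-1}}{F_j^2}\ge\frac1{4m^2M}.$$
Summing over $m<j\le2m$ gives $1/F_m\ge1/(4mM)$. ∎

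In the rest of this appendix, sums over $t$ run over powers of two.

**Proposition A.2.** *Let $t_*=\tau^{-1/a}$. For all $n\ge1$ and $T\ge0$, with $C$ independent of $\tau$,*
$$\Phi(n,T)\le C\Big(n\max\{n,T\}^a+n^2\sum_{n\le t\le t_*}t^{a-1}\Big).$$

*Proof.* **Step 1: the lower tail of $d$.** Fix $x$ satisfying (GF). For $t\ge\max\{T,1\}$ put $\epsilon_t=c_0t^{-a}/2$. If $d_{m,T}(x)<\epsilon_t$, then also $d_{m,t}(x)<\epsilon_t$. By (2) and (GF), this forces
$$N_{m,t}(g_{x,t})>\tfrac12|\phi_{>t}(x)|^2 .$$
The function $g_{x,t}$ does not depend on the sample, and $\|g_{x,t}\|^2\le\lambda_t|\phi_{>t}(x)|^2$. Markov's inequality gives
$$\mathbb P\big(d_{m,T}(x)<\epsilon_t\big)\le2\lambda_t\,\Phi(m,t).\tag{3}$$

**Step 2: a recursion.** Let $T$ be a power of two. Every number $d\ge\tau$ satisfies
$$\frac1d\le\frac1{\epsilon_{2T}}+\sum_{2T\le t\le t_*}\frac{\mathbf 1\{d<\epsilon_t\}}{\epsilon_{2t}} .$$
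Indeed, if $d<\epsilon_{2T}$, the largest dyadic $t$ with $d<\epsilon_t$ has $t\le t_*$ and $d\ge\epsilon_{2t}$.

Apply this to $d_{2m,T}(x)$ and take expectations using (3). The resulting bound is uniform in $x$, and $\lambda_t/\epsilon_{2t}\le C/t$. Lemma A.1 therefore gives a constant $C_1\ge1$ with
$$\Phi(m,T)\le C_1m\Big(T^a+\sum_{2T\le t\le t_*}\frac{\Phi(2m,t)}t\Big).\tag{4}$$

**Step 3: solving the recursion.** Put $W(T)=\sum_{T\le t\le t_*}t^{a-1}$. We claim that, for all $m$ and all dyadic $T\ge8C_1m$,
$$\Phi(m,T)\le C_1mT^a+4C_1^2m^2W(T).\tag{5}$$
We use downward induction on $T$, for all $m$ at once. If $2T>t_*$, the sum in (4) is empty and (5) holds. Otherwise every $t$ in that sum satisfies $t\ge2T\ge8C_1(2m)$, so (5) applies to $\Phi(2m,t)$. Using $W(t)\le W(T)$ and $\sum_{t\ge2T}1/t=1/T$,
$$\sum_{2T\le t\le t_*}\frac{\Phi(2m,t)}t\le2C_1mW(T)+\frac{16C_1^2m^2}{T}W(T)\le4C_1mW(T).$$
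Inserting this into (4) proves (5).

For general $T$, apply (5) at the smallest power of two that is at least $\max\{T,8C_1n\}$, and use the monotonicity of $\Phi$. ∎

**Lemma A.3 (after [2]).** *For $t\ge\max\{T,1\}$, with probability at least $1-Cn^2/t$,*
$$X_{>T}X_{>T}^\top\succeq\tfrac12c_0t^{-a}I_n .$$

*Proof.* Let $\Gamma$ be the Gram matrix of the unit vectors $\phi_{>t}(x_i)/|\phi_{>t}(x_i)|$. By (GF),
$$\mathbb E\|\Gamma-I\|_F^2\le \frac{n^2\operatorname{tr}\Sigma_{>t}^2}{(c_0t^{-a})^2}\le \frac{Cn^2}t .$$
If $\|\Gamma-I\|_F\le\frac12$, then $X_{>T}X_{>T}^\top\succeq X_{>t}X_{>t}^\top\succeq\frac12c_0t^{-a}I_n$. Apply Markov's inequality. ∎

Letting $t\to\infty$ shows that $A_T$ is almost surely invertible even when $\tau=0$.

**Proof of Theorem 3.** Now $\tau=n\lambda$ again. If $b\le\alpha$, then $\nu\asymp\lambda$. The claim follows from $N_T(g)\le|\mathbf g|^2/(n\lambda)$ and Markov's inequality.

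Let $b>\alpha$, and put
$$\gamma=\min\{2,(b-1)/a\}\in(1,2],\qquad\tau'=n^{-a\gamma}.\tag{6}$$
With probability at least $1-\delta/2$ we have $A_T\succeq c_\delta\tau'I$. For $\gamma<2$ this holds because $\tau\asymp\tau'$. For $\gamma=2$ it follows from Lemma A.3 with $t=\lceil Cn^2/\delta\rceil$. On this event,
$$X_{>T}X_{>T}^\top+\tau'I\preceq(1+c_\delta^{-1})A_T .$$

It remains to apply Proposition A.2 with parameter $\tau'$, so that $t_*=n^\gamma$, and then Markov's inequality. The term $n^2\sum_{n\le t\le n^\gamma}t^{a-1}$ is $O(n^\alpha)$ for $a<1$, is $O(n^2\log n)$ for $a=1$, and is $O(n^{2+\gamma(a-1)})=O(n^{\alpha+\omega})$ for $a>1$. In each case it is $O(1/\nu)=O(k_\nu^\alpha)$. The other term is covered because $n\le k_\nu$. ∎

## B Upper bound

Put $\hat\Sigma=X^\top X/n$.

**Lemma B.1.** *There is $C_2\ge1$ such that $\kappa'=C_2\kappa$ satisfies $\Sigma\preceq2\hat\Sigma+\kappa'I$ with probability tending to one.*

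*Proof.* We use the intrinsic Bernstein inequality [10, Theorem 7.7.1]. If $Y_i\preceq I$ are independent, centered, symmetric matrices with $\sum_i\mathbb EY_i^2\preceq V$, then for $y\ge\|V\|_{\rm op}^{1/2}+1/3$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iY_i\big)\ge y\Big)\le\frac{4\operatorname{tr}V}{\|V\|_{\rm op}}\exp\Big(-\frac{y^2/2}{\|V\|_{\rm op}+y/3}\Big).$$
It applies here by restricting to the first $p$ coordinates and letting $p\to\infty$.

Let $v_i=(\Sigma+\kappa')^{-1/2}\phi(x_i)$ and $M=\Sigma(\Sigma+\kappa')^{-1}$. Split the coordinates at $k=\lceil\kappa'^{-1/\alpha}\rceil$. For $C_2$ large, (GF) gives
$$|v_i|^2\le C(k+k^{-a}/\kappa')\le U:=n/(20\log n).$$
Take $Y_i=M-v_iv_i^\top$, $V=nUM$ and $y=n/2$. For large $n$ we have $\operatorname{tr}M\le U$ and $\frac12\le\|M\|_{\rm op}\le1$. The failure probability is then at most $8Ue^{-n/(10U)}\to0$. Outside the failure event, $\Sigma-\hat\Sigma\preceq\frac12(\Sigma+\kappa')$. ∎

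**Proof of the upper bounds in Theorem 1.** Work on the event of Lemma B.1. Write $f^*=f_1+f_2$, where $f_1$ collects the finitely many coordinates with $\lambda_k\ge\nu$. The fit is linear in the target, so $\mathcal B\le2\mathcal B(f_1)+2\mathcal B(f_2)$.

*The head.* Let $\theta$ be the coefficient vector of $f_1$. Its error is $Q\theta$, where $Q=I-X^\top A_0^{-1}X$. The operator $Q$ equals $\lambda(\hat\Sigma+\lambda)^{-1}$ if $\lambda>0$, and is the projection onto $\ker\hat\Sigma$ if $\lambda=0$. Hence
$$0\preceq Q\preceq\kappa'(\hat\Sigma+\kappa')^{-1}\preceq2\kappa'(\Sigma+\kappa')^{-1}.$$
It follows that
$$\mathcal B(f_1)\le\|\Sigma^{1/2}Q\Sigma^{1/2}\|_{\rm op}\;\theta^\top Q\theta\le4\kappa'^2\sum_{\lambda_k\ge\nu}\frac{(\theta_k^*)^2}{\lambda_k+\kappa'} .$$

*The tail.* The fit $\hat\theta_2=X^\top A_0^{-1}\mathbf f_2$ satisfies $|X\hat\theta_2|\le|\mathbf f_2|$ and $|\hat\theta_2|^2\le N_0(f_2)$. By Lemma B.1, Markov's inequality and Theorem 3,
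$$\|\hat\theta_2\|_\Sigma^2\le\frac2n|\mathbf f_2|^2+\kappa'N_0(f_2)=O_{\mathbb P}\Big(\frac\kappa\nu\|f_2\|^2\Big).$$
Since $\nu=O(\kappa)$, the same bound holds for $\mathcal B(f_2)$. The two estimates give (1).

Under (PE), a dyadic block of indices with eigenvalues of order $y$ has $\sum\lambda_k(\theta_k^*)^2\asymp y^s$. Its contribution to (1) is

- $O(\kappa^2y^{s-2})=O(\kappa^{\tilde s})$ if $y\ge\kappa$;
- $O(\kappa y^{s-1})=O(\kappa^s+\kappa\nu^{s-1})$ if $\nu\le y<\kappa$;
- $O(\kappa y^s/\nu)$ if $y<\nu$.

There are $O(\log n)$ blocks of the first two kinds. The third kind sums to $O(\kappa\nu^{s-1})$. Thus $\mathcal B=\tilde O_{\mathbb P}(\kappa^{\tilde s}+\kappa\nu^{s-1})$, which is the stated rate. ∎

## C Lower bound

**Proof of the lower bound in Theorem 1.** Fix $\delta$ and let $T=\lceil Lk_\nu\rceil$, with $L\ge1$ chosen below. Since $k_\nu=o(n^2)$, Theorem 3 applies for large $n$. Define
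$$g=\sum_{k\le T}\lambda_k^{-1/2}\theta^*_k\psi_k,\qquad H=\|g\|,\qquad f_{>T}=\sum_{k>T}\sqrt{\lambda_k}\,\theta^*_k\psi_k .$$
By (PE), $H^2\ge c\max\{1,T^{\alpha(2-s)}\}$ and $\|f_{>T}\|^2\le CT^{-\alpha s}$.

Let $D=C_\delta k_\nu T^a$. With probability at least $1-2\delta$,
$$N_T(g)\le DH^2,\qquad N_T(f_{>T})\le D\|f_{>T}\|^2 .$$
Also $D\|f_{>T}\|/H\le CC_\delta k_\nu/T$. Choose $L$ so large that $D\|f_{>T}\|\le H/4$.

**Step 1.** Let $S=w^\top A_Tw$ and $\eta=\theta^*_{\le T}-\hat\theta_{\le T}$, so that $\|\eta\|_\Sigma^2\le\mathcal B$. Computing $w^\top\mathbf f^*=w^\top A_0w$ in two ways gives
$$\langle\hat\theta_{\le T},\theta^*_{\le T}\rangle+w^\top\mathbf f_{>T}=|\hat\theta_{\le T}|^2+S .$$
Since $H^2=\sum_{k\le T}(\theta_k^*)^2/\lambda_k$, Cauchy–Schwarz yields
$$S=\langle\theta^*_{\le T},\eta\rangle-|\eta|^2+w^\top\mathbf f_{>T}\le H\sqrt{\mathcal B}+\sqrt{S\,N_T(f_{>T})}.$$
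Hence
$$S\le2H\sqrt{\mathcal B}+D\|f_{>T}\|^2.\tag{7}$$

**Step 2.** We have
$$w^\top\mathbf g=\sum_{k\le T}\frac{\theta_k^*\hat\theta_k}{\lambda_k}\ge H^2-\frac{H\sqrt{\mathcal B}}{\lambda_T}.$$
Suppose $\sqrt{\mathcal B}\le\lambda_TH/2$. Then
$$H^4/4\le(w^\top\mathbf g)^2\le S\,N_T(g)\le DH^2S .$$
By (7) and the choice of $L$, this gives $H^2/4\le2DH\sqrt{\mathcal B}+H^2/16$. In all cases, therefore,
$$\sqrt{\mathcal B}\ge H\min\Big\{\frac{\lambda_T}2,\frac3{32D}\Big\}\ge c_\delta\,\nu H .$$
Finally, $\nu^2H^2\ge c_\delta\max\{\nu^2,\nu^s\}=c_\delta\nu^{\tilde s}$. ∎

## D Matching examples

Throughout, $a>1$ and $b>\alpha$. With $\gamma$ as in (6), $\nu=n^{-\alpha-\omega}=n^{-2-\gamma(a-1)}$. For each part of Theorem 2, one of the two inequalities is already given by Theorem 1.

### D.1 The kernels

A point $x=(u,\xi)$ consists of independent uniform signs $u_1,u_2,\dots$ and $\xi_0,\xi_1,\dots$. A *cell of depth $l$* is a set on which $u_1,\dots,u_l$ are fixed.

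Put $\Lambda_l=2^{-\alpha l}$. Let $W_0$ be the constants, and let $W_l$ be spanned by the $2^{l-1}$ Walsh functions $\prod_{i\in I}u_i$ with $\max I=l$. The kernel $2^l\mathbf 1\{u_{\le l}=u'_{\le l}\}$ projects onto $W_0\oplus\dots\oplus W_l$. Hence
$$K^\circ(x,x')=(1-2^{-\alpha})\sum_{l\ge0}2^{-al}\,\mathbf 1\{u_{\le l}=u'_{\le l}\}\tag{8}$$
has eigenvalue $\Lambda_l$ on $W_l$. We use the same symbol for a kernel and its Gram matrix.

The first example is
$$K^+(x,x')=K^\circ(x,x')+\sum_{l\ge0}\Lambda_l\xi_l\xi_l',\qquad f^+=\sum_{l\ge0}\Lambda_l^{s/2}\xi_l .$$

For the second example, let $s<1$ and set
$$\rho=1+\omega/\alpha,\qquad q=3a/s,\qquad j(i)=\lceil\rho i-q(\rho+1/\alpha)\log_2i\rceil .$$
Since $\rho>1$, there is $i_0\ge3$ such that $j$ is strictly increasing and $j(i)>i$ for $i\ge i_0$. For such $i$, write $j=j(i)$ and $\varepsilon=(\Lambda_j/\Lambda_i)^{1/2}\le1$, and define
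$$Ru_i=\frac{u_i+\varepsilon\xi_j}{\sqrt{1+\varepsilon^2}},\qquad R\xi_j=\frac{\xi_j-\varepsilon u_i}{\sqrt{1+\varepsilon^2}} .$$
Let $R$ fix all other Walsh functions and all other $\xi_l$. It rotates mutually orthogonal planes, so it is an isometry. Let $K^-$ have eigenvalue $\Lambda_l$ on $R(W_l\oplus\mathbb R\xi_l)$, and let $f^-=Rf^+$.

**The assumptions hold.** For each of $K^\circ,K^+,K^-$, the $l$-th eigenspace has dimension $\Theta(2^l)$. Its listed basis functions are bounded by $\sqrt2$. They are $\pm1$-valued, apart from at most two when $l\ge3$. Their squares therefore sum to $\Theta(2^l)$ at every point, and this sum is the same for every orthonormal basis. This gives the eigen-decay and (GF), whichever eigenbasis is used.

In $W_l\oplus\mathbb R\xi_l$, choose an orthonormal basis in which all coordinates of $\xi_l$ are equal. For $K^-$, use its image under $R$. The two targets then have the same coefficients. In block $l$ these satisfy $\lambda_k(\theta_k^*)^2\asymp2^{-l}\Lambda_l^s$, which means $|\theta_k^*|\asymp k^{-r}$.

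**The kernels are equivalent.** For any points and any vector $w$, put
$$U=\sqrt{\Lambda_i}\,w^\top\mathbf u_i,\qquad V=\sqrt{\Lambda_j}\,w^\top\boldsymbol\xi_j .\tag{9}$$
The plane of $(u_i,\xi_j)$ contributes $U^2+V^2$ to $w^\top K^+w$. It contributes
$$\frac{(U+V)^2+(V-\varepsilon^2U)^2}{1+\varepsilon^2}$$
to $w^\top K^-w$. The latter quadratic form has determinant $1$ and trace $(3+\varepsilon^4)/(1+\varepsilon^2)\le3$. Hence $\frac13K^+\preceq K^-\preceq3K^+$.

### D.2 Close pairs

In either example, write
$$\hat f=\hat h(u)+\sum_l\hat\beta_l\xi_l,\qquad\beta_l=\langle f^\pm,\xi_l\rangle_{L^2},\qquad e_l=\beta_l-\hat\beta_l .$$
Choose an integer $J=\Theta(\log n)$ with $\Lambda_J\asymp\nu(\log n)^{3(a-1)}$. With $\|\cdot\|_{K^\circ}$ the RKHS norm, put
$$S=\|\hat h\|_{K^\circ}^2+\sum_{l>J}\hat\beta_l^2/\Lambda_l+\tau|w|^2 .$$

**Lemma D.1.** *With probability tending to one,*
$$\max_{l\le J}|e_l|+\sum_{l>J}|e_l|\le C\big(\sqrt{\Lambda_JS}+\Lambda_J^{s/2}\big).$$

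*Proof.* Cauchy–Schwarz gives $\sum_{l>J}|\hat\beta_l|\le C\sqrt{\Lambda_JS}$. Also $\sum_{l>J}|\beta_l|\le C\Lambda_J^{s/2}$. It remains to treat $l\le J$.

Choose $t=2^\ell\asymp n^\gamma/\log^3n$ and $m=\lceil n^2/(4t)\rceil$. Then
$$n/t\to0,\qquad m\ge c\log^3n,\qquad\tau\le Ct^{-a},\qquad t^{-a}/m\asymp\Lambda_J .$$
Since $\Lambda_\ell=t^{-a}/t$ and $m/t\to0$, we have $J\le\ell$ for large $n$.

Let $Y$ count the cells of depth $\ell$ that contain exactly two sample points. Then
$$\mathbb EY=\binom n2\frac{(1-1/t)^{n-2}}t\sim\frac{n^2}{2t}\to\infty,\qquad\mathbb EY(Y-1)\le\Big(\frac{n^2}{2t}\Big)^2 .$$
By Chebyshev's inequality, $Y\ge m$ with probability tending to one. Select $m$ such pairs using only the $u$-coordinates. Let $\Delta\in\mathbb R^{m\times n}$ take the difference within each pair.

Given the $u$-coordinates, the matrix $G=\Delta[\boldsymbol\xi_0,\dots,\boldsymbol\xi_J]$ has independent centered entries in $\{0,\pm2\}$ with variance $2$. Thus
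$$\mathbb E\|G^\top G/m-2I\|_F^2=4(J+1)^2/m\to0,$$
and $G^\top G\succeq mI$ with probability tending to one.

On this event, fix $l\le J$. Let $z$ be the column of $G(G^\top G)^{-1}$ indexed by $l$, and put $v=\Delta^\top z$. Then $|z|^2\le1/m$, and
$$v^\top\boldsymbol\xi_{l'}=\mathbf 1\{l'=l\}\ \ (l'\le J),\qquad|v|^2\le2/m,\qquad|v|_1\le2 .$$
The entries of $v$ sum to zero on each cell of depth at most $\ell$. A deeper cell meets at most one selected pair. By (8),
$$v^\top(K^\circ+\tau I)v\le Ct^{-a}|v|^2\le C\Lambda_J .\tag{10}$$

Now apply $v^\top$ to the identity $\mathbf f^\pm=\hat{\mathbf f}+\tau w$. The target is the sum of $\sum_{l'\le J}\beta_{l'}\xi_{l'}$, a function of $u_{\le J}$, and a remainder that is uniformly $O(\Lambda_J^{s/2})$. The left side is therefore $\beta_l+O(\Lambda_J^{s/2})$. The right side is
$$\hat\beta_l+v^\top\hat{\mathbf h}+\tau v^\top w+\sum_{l'>J}\hat\beta_{l'}\,v^\top\boldsymbol\xi_{l'}=\hat\beta_l+O\big(\sqrt{\Lambda_JS}\big),$$
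by (10), Cauchy–Schwarz and $|v|_1\le2$. ∎

### D.3 The fastest rate

**Lemma D.2.** *For any $\tau\ge0$, the $K^\circ$-fit to labels in $[-M,M]$ takes values in $[-M,M]$.*

*Proof.* By (8), $\|h\|^2_{K^\circ}$ is a constant times the minimum of $\sum_I2^{a\,\mathrm{depth}(I)}c_I^2$ over expansions $h=\sum_Ic_I\mathbf 1_I$ in indicators of cells.

The $c_I$ are the increments of the partial sums of this expansion, ordered by depth and starting from $0$. Clipping every partial sum to $[-M,M]$ increases no increment in absolute value. So clipping $h$ increases neither its norm nor any training residual. The fit is the unique minimizer, so it equals its clipped version. ∎

**Proof of Theorem 2, part 1.** For $K^+$ we have $\hat\beta_l=\Lambda_lw^\top\boldsymbol\xi_l$ and $\hat h=\sum_pw_pK^\circ(\cdot,x_p)$. Hence
$$(K^\circ+\tau I)w=\sum_le_l\boldsymbol\xi_l .$$
So $\hat h$ is the $K^\circ$-fit to labels bounded by $|e|_1<\infty$. Lemma D.2 gives
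$$\mathcal B=\|\hat h\|^2+|e|^2\le2|e|_1^2 .$$

Let $f_2=\sum_{l>J}\beta_l\xi_l$ and $N^\circ=\mathbf f_2^\top(K^\circ+\tau I)^{-1}\mathbf f_2$. Theorem 3, applied to $K^\circ$, gives $N^\circ=O_{\mathbb P}(\Lambda_J^s/\nu)$. Expanding $w^\top\mathbf f^+=w^\top(K^++\tau I)w$ yields
$$S=\sum_{l\le J}\frac{\hat\beta_le_l}{\Lambda_l}+w^\top\mathbf f_2\le\sum_{l\le J}\frac{\beta_le_l}{\Lambda_l}+\sqrt{SN^\circ}.$$
Since $\max_{l\le J}\beta_l/\Lambda_l=\Lambda_J^{\tilde s/2-1}$, we get $S\le2\Lambda_J^{\tilde s/2-1}|e|_1+N^\circ$. Lemma D.1 now gives
$$|e|_1^2\le CJ^2\big(\Lambda_J^{\tilde s/2}|e|_1+\Lambda_JN^\circ+\Lambda_J^s\big).$$
Solving this quadratic inequality, with $\Lambda_J=\tilde\Theta(\nu)$, shows that $\mathcal B=\tilde O_{\mathbb P}(\nu^{\tilde s})$. ∎

### D.4 The slowest rate

**Proof of Theorem 2, part 2.** Let $i=\lceil\log_2(n\log^qn)\rceil$ and $j=j(i)$. Then
$$\Lambda_i=\tilde\Theta(n^{-\alpha}),\qquad\Lambda_j\asymp\nu\log^qn,\qquad\varepsilon\to0 .$$
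Since $q>3(a-1)$, we have $j\le J$ for large $n$.

**Step 1: the norm of the fit.** Split $f^-$ at the index $k=\lceil k_\nu\rceil$. The head has $N_0\le|\theta^*_{\le k}|^2=O(\nu^{s-1})$, because $s<1$. The tail has $N_0=O_{\mathbb P}(\nu^{s-1})$ by Theorem 3. As $\sqrt{N_0}$ is a seminorm,
$$w^\top(K^-+\tau I)w=N_0(f^-)=O_{\mathbb P}(\nu^{s-1}).$$
By the equivalence of $K^+$ and $K^-$, both $S$ and $w^\top K^\circ w$ are at most $3N_0(f^-)$.

**Step 2: the coefficient of $\xi_j$ is learned.** Lemma D.1 gives $e_j^2=O_{\mathbb P}(\nu^s(\log n)^{3(a-1)})$. On the other hand, $\beta_j^2\sim\Lambda_j^s\asymp\nu^s(\log n)^{3a}$. Thus
$$\hat\beta_j=(1+o_{\mathbb P}(1))\Lambda_j^{s/2}.$$

**Step 3: $U$ in (9) is negligible.** Let $E$ be the union of the occupied cells of depth $i-1$. The function $u_i\mathbf 1_E$ lies in $W_i$ and agrees with $u_i$ on the sample. Its squared $K^\circ$-norm is at most $n2^{1-i}/\Lambda_i$. Hence
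$$U^2\le n2^{1-i}\,w^\top K^\circ w=O_{\mathbb P}\big(\nu^{s-1}(\log n)^{-q}\big)=o_{\mathbb P}(\Lambda_j^{s-1}).$$

**Step 4: the error along $u_i$.** The component of $\hat f$ in the plane of $(u_i,\xi_j)$ is
$$\frac{\sqrt{\Lambda_i}\,(U+V)\,Ru_i+\sqrt{\Lambda_j}\,(V-\varepsilon^2U)\,R\xi_j}{\sqrt{1+\varepsilon^2}} .$$
Its coordinates are
$$\hat\beta_j=\sqrt{\Lambda_j}\,\frac{(1-\varepsilon^2)U+2V}{1+\varepsilon^2},\qquad\langle\hat f,u_i\rangle_{L^2}=\sqrt{\Lambda_i}\,\frac{(1+\varepsilon^4)U+(1-\varepsilon^2)V}{1+\varepsilon^2}.$$
By Steps 2 and 3, the first identity gives $V=(\frac12+o_{\mathbb P}(1))\Lambda_j^{(s-1)/2}$. The second then gives
$$\langle\hat f,u_i\rangle_{L^2}=\big(\tfrac12+o_{\mathbb P}(1)\big)\big(\Lambda_i\Lambda_j^{s-1}\big)^{1/2}.$$
The target has $|\langle f^-,u_i\rangle_{L^2}|\le\varepsilon\Lambda_j^{s/2}=\varepsilon^2(\Lambda_i\Lambda_j^{s-1})^{1/2}$, which is negligible. Therefore
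$$\mathcal B\ge\big(\tfrac14+o_{\mathbb P}(1)\big)\Lambda_i\Lambda_j^{s-1}=\tilde\Omega_{\mathbb P}\big(n^{-\alpha s+\omega(1-s)}\big).\qquad∎$$

**Proof of Theorem 2, part 3.** Independent signs satisfy (GF). By [12, Theorem 5.39], a $T\times n$ matrix of independent signs has smallest singular value at least $\sqrt T-C\sqrt n-y$ with probability at least $1-2e^{-cy^2}$.

Apply this with $y=\sqrt T/4$ to the features with indices in $(T,2T]$. For $T\ge C'n$ it gives $A_T\succeq\frac14\lambda_{2T}T\,I$ with probability tending to one. By Markov's inequality, $N_T(g)\le C_\delta nT^a\|g\|^2$ with probability at least $1-\delta$ for large $n$.

This is the Master inequality with $\nu$ replaced by $n^{-\alpha}$, in the range of $T$ used in Appendix C. That proof therefore gives $\mathcal B=\Omega_{\mathbb P}(n^{-\alpha\tilde s})$. Since $N_0\le N_{\lceil C'n\rceil}$, Appendix B also applies with this value of $\nu$, and gives $\mathcal B=\tilde O_{\mathbb P}(n^{-\alpha\tilde s})$. ∎
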